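# Subpolynomial First-Order Complexity for Definable Nonconvex-Linear Minimax Problems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Jiang, Liu, and So showed that $\varepsilon$-stationary points of nonconvex-linear minimax problems on Riemannian manifolds can be found in $\mathcal O(\varepsilon^{-3})$ iterations. We reduce the exponent from $3$ to $o(1)$ for all problems whose data are definable in an o-minimal structure. Our algorithm is deterministic, uses only first-order, proximal, and projection oracles, and needs no genericity condition or constraint qualification. For globally subanalytic data, which include sparse PCA, fair PCA, and sparse spectral clustering, it makes $\mathcal O(\log^3(1/\varepsilon))$ oracle calls. Both bounds are uniform over bounded definable families of instances. We also prove that the uniform bound $\varepsilon^{-o(1)}$ is sharp: no deterministic algorithm attains any single subpolynomial rate on all such families.

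## 1. Introduction

We study the Riemannian nonconvex-linear (NC-L) minimax problem

$$\min_{x\in\mathcal M}\ \max_{y\in\mathcal E}\ \{F(x,y):=f(x)+\langle\mathcal A(x),y\rangle-h(y)\}.\tag{1}$$

Here $\mathcal M$ is a closed smooth submanifold of $\mathbb R^n$, $\mathcal E$ is a Euclidean space, and $f:\mathbb R^n\to\mathbb R$ and $\mathcal A:\mathbb R^n\to\mathcal E$ are continuously differentiable. The function $h$ is proper, closed, and convex, and its domain is compact.

Xu, Jiang, Liu, and So [1] introduced the Riemannian alternating descent ascent (RADA) framework for (1). Their main theorem says that it finds an $\varepsilon$-Riemannian-game-stationary ($\varepsilon$-RGS) point and an $\varepsilon$-Riemannian-optimization-stationary ($\varepsilon$-ROS) point in $\mathcal O(\varepsilon^{-3})$ iterations. We improve this bound by using a property shared by all of their applications: the data are definable in an o-minimal structure.

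### 1.1. Motivating Applications

1. **Sparse PCA and sparse spectral clustering.** Here $\mathcal M$ is a Stiefel or Grassmann manifold, $f$ is quadratic or linear, $\mathcal A$ is the identity, and $h$ is the indicator of a box [1]. These data are semialgebraic.
2. **Fair PCA and worst-group learning.** Here $h$ is the indicator of a simplex and $\mathcal A$ lists the losses of the groups. Fair PCA has quadratic losses [1]. Analytic losses, such as the logistic loss, give data that are globally subanalytic on every ball.
3. **Entropy-regularized robust learning.** Adding $\sum_i y_i\log y_i$ to $h$ leaves the subanalytic class. The data remain definable in the structure $\mathbb R_{\mathrm{an},\exp}$.

### 1.2. Related Works

On manifolds, the order $\mathcal O(\varepsilon^{-3})$ is also attained by an augmented Lagrangian method [2] and, for linear $\mathcal A$, by dynamic smoothing [3]. Chen, Deng, and Wang [4] recently obtained it for general concave dual objectives on compact manifolds. The manifold proximal linear method [5] solves $\mathcal O(\varepsilon^{-2})$ convex subproblems.

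In Euclidean space, the optimal dimension-free complexity of game stationarity for smooth nonconvex-concave problems is $\Theta(\varepsilon^{-5/2})$ [6, 7]. Li et al. [8] attain this order for the composite form of (1). Fixing the dimension does not remove the polynomial dependence on $1/\varepsilon$, since Vavasis [9] proved an $\Omega(\varepsilon^{-1/2})$ bound for smooth functions of two variables.

For definable problems, the usual tool is the Kurdyka–Łojasiewicz inequality [10]. With it, Josz [11] obtained an $o(\varepsilon^{-1})$ bound for gradient descent on smooth definable functions with bounded gradient trajectories; see [12] for momentum methods. When the data are explicitly given polynomials, symbolic methods already have at most polylogarithmic dependence on $1/\varepsilon$ [13]. Those methods need the formulas and do not cover transcendental data.

**Table 1.** Complexity bounds. A star denotes a count of subproblems.

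| Algorithm | Domain | Additional structure | Complexity |
|---|---|---|---|
| RADA [1]; also [2, 4] | manifold | none | $\mathcal O(\varepsilon^{-3})$ |
| ManPL [5] | manifold | none | $\mathcal O(\varepsilon^{-2})^\star$ |
| Fast LRALM [8] | Euclidean | none | $\mathcal O(\varepsilon^{-5/2})$ |
| Gradient descent [11] | Euclidean | definable, $\mathcal A=0$ | $o(\varepsilon^{-1})$ |
| This paper | manifold | definable | $\varepsilon^{-o(1)}$ |
| This paper | manifold | globally subanalytic | $\mathcal O(\log^3(1/\varepsilon))$ |

Several ingredients of our approach are classical.

- The regularized value function is that of [1].
- Predictor-corrector continuation [14] and the use of a generic right-hand side [15] come from homotopy methods.
- Our recursion over slices resembles Canny's roadmap construction [16], and we schedule trial runs as in Levin's search [17].
- Our derivative and near-critical-value estimates follow ideas of Yomdin, Gromov, and Kurdyka [10, 18, 19].
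- The lower bound combines a hidden valley, in the spirit of [9], with the quasianalytic structures of [20].

### 1.3. Our Contributions

- We give one deterministic algorithm that finds an $\varepsilon$-RGS point and an $\varepsilon$-ROS point of every definable instance in $\mathcal O(\varepsilon^{-\nu})$ oracle calls, simultaneously for all $\nu>0$ (Theorem 4.1). It is not told the o-minimal structure or any description of the data.
- On globally subanalytic instances, the same algorithm makes $\mathcal O(\log^3(1/\varepsilon))$ calls. The exponent $3$ is independent of the dimension and of the Łojasiewicz exponent.
- We show that definability alone does not give the algorithm RADA-PGD of [1] an exponent below $2$ (Proposition 5.1). We also show that our uniform bound $\varepsilon^{-o(1)}$ cannot be replaced by any particular subpolynomial function (Theorem 5.1).

Compared with [1], we assume definability and a locally Lipschitz $\nabla f$. Like RADA-PGD, we use the projection onto $\mathcal M$. The improvement concerns the dependence on $\varepsilon$ in exact real arithmetic. The algorithm is nested, and the constants in our analysis are not explicit and grow at least exponentially with $n$. We make no claim of practical speed.

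### 1.4. Organization

Section 2 collects facts about definable families. Section 3 presents and analyzes a descent framework for smooth definable functions, and Section 4 applies it to (1). Section 5 compares the result with what RADA-PGD and other deterministic algorithms can achieve. Section 6 concludes.

## 2. Notation and Preliminaries

We write $\mathrm T_x\mathcal M$ for the tangent space, $\mathrm{grad}$ for the Riemannian gradient in the induced metric, and $h^*$ for the conjugate of $h$. Lebesgue measure is denoted by $\mathrm{vol}$, and $s_+=\max\{s,0\}$. A quantity is $\varepsilon^{-o(1)}$ if it is $\mathcal O(\varepsilon^{-\nu})$ for every $\nu>0$.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^p$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products, and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. A family of sets or maps is definable if it is jointly definable in the variable and a finite-dimensional parameter $a$. First-order formulas preserve definability, so suprema and derivatives do too. The globally subanalytic sets form an o-minimal structure, which contains the restrictions of analytic functions to compact balls.

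**Theorem 2.1** (see [21, Section 4]). *The following hold in every o-minimal structure.*

*(a) (Choice.) A definable family of nonempty sets has a definable selection.*

*(b) (Uniform monotonicity.) Given a definable family of maps on subsets of $\mathbb R$ and an integer $k$, each domain splits into a uniformly bounded number of points and open intervals. On each interval the map is $C^k$, and every component of every derivative of order at most $k$ has constant sign, possibly zero.*

*(c) ($C^2$ cell decomposition.) Let $\Gamma_a\subseteq\mathbb R^p\times\mathbb R^l$ be a definable family with $\dim\Gamma_a\le p$. There is a definable family of closed null sets $\Sigma_a\subseteq\mathbb R^p$ such that $\Gamma_a\setminus(\Sigma_a\times\mathbb R^l)$ is a disjoint union of a uniformly bounded number of graphs of $C^2$ maps. Each map is defined on a connected component of $\mathbb R^p\setminus\Sigma_a$, and the maps belong to finitely many definable families.*

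**Theorem 2.2** (preparation theorem [22, 23]). *The domain of a globally subanalytic function $\varphi(a,t)$, with $t\in\mathbb R$, has a finite partition into globally subanalytic cells with the following property. On each cell whose fibers are open intervals,*

$$\varphi(a,t)=c_0(a)|t-t_0(a)|^{q_0}\,U\big(c_1(a)|t-t_0(a)|^{q_1},\dots,c_l(a)|t-t_0(a)|^{q_l}\big).$$

*Here $t\ne t_0(a)$ and the $q_i$ are rational. The argument of $U$ stays in a compact set, and $U$ is analytic and nonvanishing on a neighborhood of that set.*

We need three consequences. Their constants depend on the family but not on its member.

**Lemma 2.1.** *Consider definable families whose sets or domains lie in a fixed cube of $\mathbb R^p$, and let $0<\rho\le1$.*

*(i) For sets $S_a$, we have $\mathrm{vol}(S_a+[-\rho,\rho]^p)\le\mathrm{vol}(S_a)+C\rho$.*

*(ii) For $C^1$ functions $\varphi_a$ on open sets and any $M>0$, we have $\mathrm{vol}\{|\varphi_a|\le M,\ |\partial_i\varphi_a|>M/\rho\}\le C\rho$.*

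*(iii) Let $p=1$, let the maps $\varphi_a$ be uniformly bounded, and let $k\ge1$. There are finite sets $Z_a$ of uniformly bounded size such that, off $Z_a$, the map $\varphi_a$ is $C^k$ and*

$$\|\varphi_a^{(k)}(t)\|\le C_k\,\mathrm{dist}(t,Z_a)^{-k}.$$

*In the globally subanalytic case, one can take $Z_a$ independent of $k$ and $C_k=C_0^{k+1}k!$.*

*Proof.* (i) Each coordinate line meets $S_a$ in a bounded number of intervals. Thickening $S_a$ in one coordinate therefore adds volume at most $C\rho$. The thickened sets form a definable family with $\rho$ as a further parameter, so we can repeat this in each coordinate.

(ii) By Theorem 2.1(b), the integral of $|\partial_i\varphi_a|$ over the part of a coordinate line where $|\varphi_a|\le M$ is at most $CM$. Apply Markov's inequality and Fubini's theorem.

(iii) It suffices to treat scalar functions. Let $Z_a$ consist of the points and interval endpoints in Theorem 2.1(b) for order $k+1$, and put $d=\mathrm{dist}(t,Z_a)$. By monotonicity, $|\varphi_a^{(k)}|\ge|\varphi_a^{(k)}(t)|$ on an interval of length $d$ on one side of $t$. A $k$th difference with step $d/(k+1)$ gives

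$$|\varphi_a^{(k)}(t)|\,\big(d/(k+1)\big)^k\le2^k\sup|\varphi_a|.$$

In the subanalytic case, let $Z_a$ consist of the endpoints of the cell fibers and the centers $t_0(a)$ in Theorem 2.2. Replace $t-t_0(a)$ by $(1+\zeta)(t-t_0(a))$, where $\zeta$ is complex and $|\zeta|\le c$. For a small constant $c$, the argument of $U$ stays in a complex neighborhood on which $U$ is holomorphic and bounded. Since $|U|$ is bounded below at the real arguments, the resulting extension is bounded by $C|\varphi_a(t)|$. Cauchy's estimate completes the proof. ∎

## 3. Proposed Algorithmic Framework

Call a definable family $\mathcal G$ of functions $g:\mathbb R^j\to\mathbb R$ *admissible with bound $D\ge1$* if every $\nabla g$ is $1$-Lipschitz and

$$\|\nabla g(x)-x/2\|\le D\qquad\text{for all }x.$$

Then $g-\|\cdot\|^2/4$ is $D$-Lipschitz, which gives

$$g(x')\le g(x)\quad\Longrightarrow\quad\|x'\|\le\|x\|+4D.\tag{2}$$

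Given $g\in\mathcal G$, a point with $\|x\|\le D$, and $\delta>0$, our goal is to find $x'$ with

$$g(x')\le g(x),\qquad\|\nabla g(x')\|\le\delta.\tag{3}$$

An *evaluation* returns $g$ and $\nabla g$ at one point. Section 4 reduces problem (1) to this task.

### 3.1. The Recursive Continuation Descent Framework

Write $x=(z,t)\in\mathbb R^m\times\mathbb R$ with $m=j-1$. For a small generic vector $u$, the equation $\nabla_zg(z,t)=u$ defines a curve with a bounded number of smooth arcs. We move down these arcs by high-order extrapolation. When this fails, we take a gradient step and return to the curve by solving a problem in $m$ variables. The analysis shows that only a bounded number of such returns occur.

Set

$$\eta=\delta^5,\qquad\sigma=\delta^8,\qquad r=\sigma\eta,\qquad\xi=r^6=\delta^{78},\qquad\delta'=r^8=\delta^{104}.$$

Given $\omega\in[-1,1]^m$, let $u=\sigma\omega$. A point $x$ is *on track* if $\|\nabla_zg(x)-u\|\le\delta'$. Our corrector is one finite-difference Newton step,

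$$\mathrm{Corr}(z,t)=z-H^{-1}\big(\nabla_zg(z,t)-u\big),\qquad He_i=\frac{\nabla_zg(z+\xi e_i,t)-\nabla_zg(z,t)}{\xi}.$$

If $H$ is singular, we set $\mathrm{Corr}(z,t)=z$. When $m=0$, the variables $z,\omega,u$ are absent and every point is on track.

**Algorithm 1: $\mathrm{Sweep}(x)$, for an on-track point $x=(z,t)$.**

Perform the following steps for each power of two $k$ with $2^k\le\xi^{-1/4}$, and for both initial steps $\tau=\pm\xi^2$.

1. Set $z_i=\mathrm{Corr}(z,t+i\tau)$ for $i=0,\dots,k-1$.
2. For $i=k,\dots,2k-1$, compute
$$z_i=\mathrm{Corr}\Big(\sum_{l=1}^k(-1)^{l+1}\binom klz_{i-l},\ t+i\tau\Big)$$
and record the point $(z_i,t+i\tau)$.
3. Replace $(z_0,\dots,z_{k-1})$ by $(z_0,z_2,\dots,z_{2k-2})$ and $\tau$ by $2\tau$. If $|\tau|\le1$, go to Step 2.

Return a point with the smallest value of $g$ among $x$ and the recorded points that are on track.

**Algorithm 2: $\mathrm{Track}(g,x,\delta,\omega)$.**

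Repeat the following iteration.

1. If $\|\nabla g(x)\|\le\delta$, return $x$.
2. Set $x^+=\mathrm{Sweep}(x)$ if $x$ is on track, and $x^+=x$ otherwise.
3. If $g(x^+)\le g(x)-\eta$, set $x\leftarrow x^+$. Otherwise *restart*: put $(z,t)=x-\nabla g(x)$ and set
$$x\leftarrow\Big(\mathrm{RCD}_{j-1}\big(g(\cdot,t)-\langle u,\cdot\rangle,\ z,\ \delta'\big),\ t\Big).$$

**Algorithm 3: recursive continuation descent, $\mathrm{RCD}_j(g,x,\delta)$.**

1. If $j=0$, return $x$. Otherwise, let $\omega_1,\omega_2,\dots$ be a fixed dense sequence in $[-1,1]^{j-1}$.
2. For $q=1,2,\dots$ and $p=1,\dots,q$, run $\mathrm{Track}(g,x,\delta,\omega_p)$ with a budget of $2^{q-p}$ evaluations, including those in recursive calls.
3. Return the output of the first run that finishes within its budget.

A sweep uses $\mathcal O(\log(1/\delta))$ step lengths, and its orders $k$ sum to $\mathcal O(\log(1/\delta))$. It therefore costs $\mathcal O(\log^2(1/\delta))$ evaluations. The arithmetic cost per evaluation is polynomial in $j$ and $\log(1/\delta)$, where $\delta$ is the tolerance of the current call.

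### 3.2. Evaluation Complexity

Fix an admissible family on $\mathbb R^j$ with bound $D$, where $j\ge1$. Throughout this subsection, $\delta$ is sufficiently small. All constants and smallness thresholds are independent of $g$, $\omega$, and the starting point, whose norm is at most $D$.

The functions $g(\cdot,t)-\langle u,\cdot\rangle$ with $g\in\mathcal G$ and $\|u\|\le1$ form an admissible family on $\mathbb R^{j-1}$ with bound $5D$. We call it the *slice family*.

**Lemma 3.1.** *Suppose that $\mathrm{RCD}_{j-1}$ achieves (3) on the slice family for all small tolerances. Then, for every $\omega$, the iterates of Algorithm 2 have norm at most $5D$, and all iterates after the first are on track. Each iteration decreases $g$ by at least $\eta$, and each restart decreases it by at least $\delta^2/4$. The new value is always at most $g(x^+)$.*

*Proof.* We use induction on the iterations. In a restart, the gradient step decreases $g$ by at least $\delta^2/2$, so its result has norm at most $5D$ by (2). The recursive call produces an on-track point, and its $z$-component has norm at most $25D$, again by (2). The call does not increase $g(\cdot,t)-\langle u,\cdot\rangle$, so it increases $g$ by at most $30D\|u\|=\mathcal O(\delta^8)$. The net decrease is thus at least $\delta^2/4\ge\eta$. The last assertion follows because a restart occurs only when $g(x^+)>g(x)-\eta$. ∎

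We next identify the vectors $\omega$ for which the curve is well conditioned. Let $Q=(-5D-2,5D+2)\times(-2,2)^m$ and

$$\Gamma=\{(t,\omega,z):(t,\omega)\in Q,\ \nabla_zg(z,t)=\sigma\omega\}.$$

These sets form a definable family with parameters $g$ and $\delta$. They are uniformly bounded by admissibility. They have dimension at most $j$, because $(z,t)$ determines $\omega$. Theorem 2.1(c) gives a null set $\Sigma$ and a bounded number of $C^2$ maps $z=\psi_i(t,\omega)$.

Let $\mathcal B\subseteq Q$ consist of $\Sigma\cap Q$ and all points at which a component of some $\psi_i$ has a first partial derivative exceeding $\eta^{-1}$, or a second partial derivative exceeding $\eta^{-2}$, in absolute value. Put $\mathcal B^+=\mathcal B+[-\eta,\eta]^j$. Apply Lemma 2.1(ii) to the components of the $\psi_i$ and to their first partial derivatives, and then apply Lemma 2.1(i). This gives

$$\mathrm{vol}(\mathcal B^+)\le C_*\eta$$

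for a constant $C_*$. Call $\omega\in[-1,1]^m$ *good* if the section $\mathcal B^+_\omega=\{t:(t,\omega)\in\mathcal B^+\}$ has length at most $2C_*\eta$.

**Lemma 3.2.** *There is an integer $p_0$, independent of $g$ and $\delta$, such that one of $\omega_1,\dots,\omega_{p_0}$ is good.*

*Proof.* This is immediate if $m=0$. Otherwise, Markov's inequality shows that the vectors that are not good form a set of volume at most $1/2$. These sets form a definable family, because the length of $\mathcal B_\omega^+$ is a sum of a bounded number of interval lengths.

By Lemma 2.1(i), thickening such a set by $[-c,c]^m$ leaves its volume below $1$, for a fixed $c\in(0,1/2]$. Some point of $[-1/2,1/2]^m$ is therefore the center of a cube of half-side $c$ consisting of good vectors. By density and compactness, a fixed initial segment of $(\omega_p)$ meets every such cube. ∎

Fix a good $\omega$, and call the maps $\varphi_i(t)=\psi_i(t,\omega)$ *branches*.

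**Lemma 3.3.** *Let $|t|\le5D+1$ and $t\notin\mathcal B^+_\omega$.*

*(i) If $(z,t)$ is on track, then $\|z-\varphi_i(t)\|\le\xi/2$ for some $i$.*

*(ii) If $\|z-\varphi_i(t)\|\le\xi$, then $\|\mathrm{Corr}(z,t)-\varphi_i(t)\|\le C\xi^{3/2}$, and the corrected point is on track.*

*Proof.* Write $G=\nabla_zg(\cdot,t)$, and let $W$ be the closed ball of radius $r$ about $u$. The cube $\{t\}\times(\omega+[-\eta,\eta]^m)$ lies in $Q\setminus\mathcal B$. Hence the maps $\Psi_i(w)=\psi_i(t,w/\sigma)$ that are defined at $u$ are defined on all of $W$, and they list all preimages under $G$ of each $w\in W$. They satisfy

$$\|\nabla\Psi_i\|\le C/r,\qquad\|\nabla^2\Psi_i\|\le C/r^2.$$

In (i), we have $z=\Psi_i(G(z))$ for some $i$. Therefore $\|z-\varphi_i(t)\|\le C\delta'/r=Cr^7\le\xi/2$.

For (ii), put $z^*=\varphi_i(t)$. Since $G$ is $1$-Lipschitz, it maps the open ball $V$ of radius $r$ about $z^*$ into the interior of $W$. The sets $\Psi_l(W)$ are compact and disjoint, and they cover the connected set $V$. Thus $\Psi_i\circ G$ is the identity on $V$.

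The identity $G\circ\Psi_i=\mathrm{id}$ also gives $\|\nabla\Psi_i\,v\|\ge\|v\|$ for all $v$. By the inverse function theorem, $G$ is $C^2$ on $V$, where

$$\|(\nabla G)^{-1}\|\le C/r,\qquad\|\nabla^2G\|\le C/r^2.$$

Consequently, $H$ differs from $\nabla G$ by at most $C\xi/r^2$ along the segment $[z,z^*]$. Since $\xi/r^3\to0$, the matrix $H$ is invertible and $\|H^{-1}\|\le C/r$. It follows that

$$\|\mathrm{Corr}(z,t)-z^*\|=\big\|H^{-1}\big(H(z-z^*)-G(z)+G(z^*)\big)\big\|\le C\xi^2/r^3=C\xi^{3/2}.$$

Finally, $C\xi^{3/2}=Cr^9\le\delta'$, so the corrected point is on track. ∎

For the analysis, we single out one order $k$ used by the sweep and a number $\theta$ such that

$$\delta\le\theta\le\tfrac12,\qquad C_k(\theta/k)^k\le\xi/2,\tag{4}$$

where $C_k$ is the constant of Lemma 2.1(iii) for the branches.

- In a general structure, take any fixed power of two $k\ge128$ and $\theta=c_k\delta^{78/k}$, with $c_k>0$ small. Constants below may depend on $k$.
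- In the globally subanalytic case, take the largest order used by the sweep. Then $2^{-8k}<\xi$ and $C_k(\theta/k)^k\le C_0(C_0\theta)^k$. Hence (4) holds with the constant $\theta=2^{-9}/\max\{1,C_0\}$. Constants below do not depend on $k$.

Let $J$ be the union of $\mathcal B^+_\omega$, the finite sets that Lemma 2.1(iii) assigns to the branches, and the boundary points of the sets

$$\{t:\pm\partial_tg(\varphi_i(t),t)>\delta/4\}.$$

Then $J$ has a bounded number of components and length $\mathcal O(\eta)$. Put $d(t)=\min\{1,\mathrm{dist}(t,J)\}$.

The next lemma shows that a sweep descends below a whole portion of the current branch.

**Lemma 3.4.** *Let $x=(z,t)$ be on track, with $\|x\|\le5D$, $\|\nabla g(x)\|>\delta$, and $d:=d(t)>\eta$. Let $\varphi$ be a branch given by Lemma 3.3(i). Then $x^+=\mathrm{Sweep}(x)$ satisfies*

$$g(x^+)\le g(\bar z,\bar t)-\delta\theta d/64$$

*whenever $|\bar t-t|\le\theta d/8$ and $\|\bar z-\varphi(\bar t)\|\le\xi$.*

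*Proof.* The interval $I=[t-d/2,t+d/2]$ misses $J$. Thus $\varphi$ is defined on $I$, where

$$\|\varphi'\|\le C/\eta,\qquad\|\varphi^{(k)}\|\le C_k(2/d)^k.$$

Define $e(s)=g(\varphi(s),s)-\langle u,\varphi(s)\rangle$, so that $e'(s)=\partial_tg(\varphi(s),s)$. Since $\|\nabla_zg(x)\|=\mathcal O(\sigma)$, we have $|\partial_tg(x)|>\delta/2$, and hence $|e'(t)|>\delta/4$. By the definition of $J$, the derivative $e'$ keeps its sign and satisfies $|e'|>\delta/4$ throughout $I$.

Consider the part of the sweep that uses order $k$ and moves in the direction in which $e$ decreases. We claim that every computed $z_i$ is within $C\xi^{3/2}$ of $\varphi(t+i\tau)$ as long as $2k|\tau|\le\theta d$. This inequality holds for the initial step, because $\theta d\ge\delta^6$.

In Step 1, the error before correction is at most $\xi/2+Ck\xi^2/\eta\le\xi$. In Step 2, extrapolation from exact values would have an error equal to a $k$th difference of $\varphi$. By (4), its norm is at most

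$$|\tau|^k\sup_I\|\varphi^{(k)}\|\le C_k(\theta/k)^k\le\xi/2.$$

Errors in the preceding values add at most $2^kC\xi^{3/2}\le C\xi^{5/4}\le\xi/2$. Lemma 3.3(ii) therefore applies at every node, and the claim follows by induction.

At the last step length with $2k|\tau|\le\theta d$, the node $t'=t+k\tau$ satisfies $|t'-t|>\theta d/4$. Hence $e(t')\le e(\bar t)-\delta\theta d/32$. The point recorded at $t'$ is on track. Its value differs from $e(t')$ by $\mathcal O(\sigma)$, and $g(\bar z,\bar t)$ differs from $e(\bar t)$ by $\mathcal O(\sigma)$. Since $\delta\theta d\ge\delta^7$ and $\sigma=\delta^8$, the result follows. ∎

The points near $J$ are controlled through their function values.

**Lemma 3.5.** *For $s\in\{\eta,\delta^2\}$, the set*

$$E_s=\{g(x):x=(z,t)\text{ is on track},\ \|x\|\le5D,\ d(t)\le s\}$$

*has a bounded number of components and length $\mathcal O(s)$.*

*Proof.* With the endpoints of the components of $J$ as further parameters, the sets $E_s$ form a definable family. This bounds the number of their components.

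For each $v\in E_s$, choose definably a point $(z(v),t(v))$ as in the definition with $g(z(v),t(v))=v$. Apart from finitely many points, $E_s$ splits into a bounded number of intervals on which all coordinates are $C^1$ and monotone. On these intervals,

$$1=\langle\nabla_zg,z'\rangle+\partial_tg\cdot t'\le C\sigma\|z'\|+C|t'|.$$

The integral of $\|z'\|$ is bounded. The function $t(v)$ takes values in $\{d\le s\}$, which has length $\mathcal O(s)$, so the integral of $|t'|$ is $\mathcal O(s)$. Integrating the displayed inequality proves the lemma. ∎

**Theorem 3.1.** *Let $\mathcal G$ be admissible on $\mathbb R^j$ with bound $D$. For all sufficiently small $\delta$, all $g\in\mathcal G$, and all $\|x\|\le D$, the call $\mathrm{RCD}_j(g,x,\delta)$ returns a point satisfying (3). Its worst-case number of evaluations is $\delta^{-o(1)}$. If $\mathcal G$ is globally subanalytic, this number is $\mathcal O(\log^3(1/\delta))$.*

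*Proof.* We use induction on $j$, the case $j=0$ being trivial. By the induction hypothesis and Lemma 3.1, every run of Algorithm 2 that finishes satisfies (3). Consider a run with a good $\omega$ and no budget. We count its nonterminal iterations after the first.

*Restarts.* If $d(t)>\delta^2$, Lemma 3.4 with $(\bar z,\bar t)=x$ shows that the sweep decreases $g$ by at least $\delta^4/64\ge\eta$. A restart therefore requires $g(x)\in E_{\delta^2}$. Each restart decreases $g$ by at least $\delta^2/4$, so Lemma 3.5 allows only $\mathcal O(1)$ restarts.

*Iterations with $d(t)\le\eta$.* Their values lie in $E_\eta$ and are at least $\eta$ apart. There are $\mathcal O(1)$ of them.

*Iterations with $d(t)>\eta$.* Assign each of them to a branch by Lemma 3.3(i). Suppose that an earlier iterate and a later iterate belong to the same branch, with last coordinates $t$ and $\bar t$. Lemmas 3.1 and 3.4 force

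$$|t-\bar t|>\theta d(t)/8.$$

Since $d$ is $1$-Lipschitz, the intervals of radius $\theta d(t)/32$ about the coordinates assigned to one branch are disjoint. The integral of $1/(d+\eta)$ over each interval is at least $\theta/48$. On the other hand, $J$ has a bounded number of components and length $\mathcal O(\eta)$, so

$$\int_{-5D-1}^{5D+1}\frac{\mathrm ds}{d(s)+\eta}=\mathcal O(\log(1/\delta)).$$

Thus there are $\mathcal O(\theta^{-1}\log(1/\delta))$ such iterations.

By Lemma 3.2, the schedule in Algorithm 3 increases the cost of a good run by a factor of at most $2^{p_0+2}$. Let $N_j$ and $N_{j-1}$ denote the worst-case costs on $\mathcal G$ and on the slice family. We have shown that

$$N_j(\delta)\le C\big(\theta^{-1}\log^3(1/\delta)+N_{j-1}(\delta^{104})\big).$$

In general, $\theta^{-1}=\mathcal O(\delta^{-78/k})$ for arbitrarily large fixed $k$. In the globally subanalytic case, $\theta$ is constant. Both claimed bounds are preserved when $\delta$ is replaced by a fixed power of itself, which completes the induction. ∎

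## 4. An Algorithm for Problem (1)

We use the stationarity measures of [1].

**Definition 4.1.** A pair $(x,y)\in\mathcal M\times\mathrm{dom}\,h$ is an *$\varepsilon$-RGS point* if, for some $\gamma>0$,

$$\max\big\{\|\mathrm{grad}_xF(x,y)\|,\ \gamma^{-1}\|y-\mathrm{prox}_{\gamma h}(y+\gamma\mathcal A(x))\|\big\}\le\varepsilon.$$

A point $x\in\mathcal M$ is an *$\varepsilon$-ROS point* if, for some $p\in\mathcal E$,

$$\max\Big\{\mathrm{dist}\big(0,\ \mathrm{grad}f(x)+\mathrm{proj}_{\mathrm T_x\mathcal M}(\nabla\mathcal A(x)^\top\partial h^*(p))\big),\ \|p-\mathcal A(x)\|\Big\}\le\varepsilon.$$

Let $\Phi(x)=\max_yF(x,y)$, and let $x_1\in\mathcal M$ be the initial point.

**Assumption 4.1.** The derivatives $\nabla f$ and $\nabla\mathcal A$ are locally Lipschitz. For some $\Upsilon>0$, the level set $\Omega=\{x\in\mathcal M:\Phi(x)\le\Phi(x_1)+\Upsilon\}$ lies in a ball $\{\|x\|\le D_\Omega\}$.

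**Assumption 4.2.** The function $h$ and the restrictions of $\mathcal M$, $f$, and $\mathcal A$ to every closed ball are definable in one o-minimal structure.

By a *bounded definable family of instances* we mean a family satisfying these assumptions with common $\mathcal M,h,x_1,\Upsilon,D_\Omega$. On each ball, we require that the pairs $(f,\mathcal A)$ form a definable family, with uniform bounds on their values, their derivatives, and the Lipschitz constants of their derivatives. A single instance is a special case.

One *oracle call* consists of one evaluation each of $f$, $\nabla f$, $\mathcal A$, a product $\nabla\mathcal A(x)^\top y$, the proximal mapping of $h$, the value of $h$, and $\mathrm{proj}_{\mathcal M}$.

Choose $R>0$ with $\|y\|\le R$ on $\mathrm{dom}\,h$, and set $\lambda=\varepsilon/R$. The value function of [1], with zero proximal parameter, is

$$\Phi_\lambda(x)=\max_y\Big\{F(x,y)-\frac\lambda2\|y\|^2\Big\}.$$

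The maximum is attained at $y_\lambda(x)=\mathrm{prox}_{h/\lambda}(\mathcal A(x)/\lambda)$, and

$$\nabla\Phi_\lambda(x)=\nabla_xF(x,y_\lambda(x)),\qquad\Phi-\lambda R^2/2\le\Phi_\lambda\le\Phi.\tag{5}$$

On every ball, $\Phi_\lambda$ and its gradient are bounded uniformly in $\varepsilon\le1$. Since proximal mappings are nonexpansive, the gradient is $\mathcal O(1/\varepsilon)$-Lipschitz there.

By the tubular neighborhood theorem, there is $\varrho>0$ such that $\mathrm{proj}_{\mathcal M}$ is single-valued and Lipschitz on $\{\|x\|\le D_\Omega+3,\ \mathrm{dist}(x,\mathcal M)\le2\varrho\}$. Fix a semialgebraic $C^2$ function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|x\|\le D_\Omega+1$ and $0$ for $\|x\|\ge D_\Omega+2$. Define

$$g_\varepsilon(x)=\varepsilon\chi(x)\Big[\varepsilon^3\Phi_\lambda(x)-\big(\varrho^2-\mathrm{dist}(x,\mathcal M)^2\big)_+^2\Big]+\frac14\big(\|x\|-D_\Omega-2\big)_+^2.\tag{6}$$

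In the tubular neighborhood, the gradient of $\mathrm{dist}(x,\mathcal M)^2$ is $2(x-\mathrm{proj}_{\mathcal M}(x))$. Hence one oracle call evaluates $g_\varepsilon$ and $\nabla g_\varepsilon$.

**Algorithm 4: recursive continuation descent for problem (1).**

1. Compute $x=\mathrm{RCD}_n(g_\varepsilon,x_1,\varepsilon^5/2)$.
2. Return $\hat x=\mathrm{proj}_{\mathcal M}(x)$ and $\hat y=y_\lambda(\hat x)$.

### 4.1. Verification of Admissibility and Stationarity

**Proposition 4.1.** *Consider a bounded definable family of instances. For some $\varepsilon_0>0$, the functions $g_\varepsilon$ with $0<\varepsilon\le\varepsilon_0$ form an admissible family. Moreover, if $g_\varepsilon(x)\le g_\varepsilon(x_1)$ and $\|\nabla g_\varepsilon(x)\|\le\varepsilon^5/2$, then $\hat x=\mathrm{proj}_{\mathcal M}(x)$ satisfies $\|\mathrm{grad}\,\Phi_\lambda(\hat x)\|\le\varepsilon$.*

*Proof.* Formula (6) involves $f$, $\mathcal A$, and $\mathcal M$ only within a fixed ball, so the family is definable. The gradient of the first term is uniformly bounded and $\mathcal O(\varepsilon)$-Lipschitz. The gradient of the second term is $1/2$-Lipschitz and differs from $x/2$ by a bounded vector. This proves admissibility.

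For small $\varepsilon$, we have $g_\varepsilon(x_1)=\varepsilon(\varepsilon^3\Phi_\lambda(x_1)-\varrho^4)<0$. The inequality $g_\varepsilon(x)\le g_\varepsilon(x_1)$ therefore implies $\chi(x)>0$ and

$$\varepsilon^3\Phi_\lambda(x)+\varrho^4-\big(\varrho^2-\mathrm{dist}(x,\mathcal M)^2\big)_+^2\le\varepsilon^3\Phi_\lambda(x_1).$$

It follows that $\Phi_\lambda(x)\le\Phi_\lambda(x_1)$ and $\|x-\hat x\|=\mathcal O(\varepsilon^{3/2})$. By (5), $\Phi(\hat x)\le\Phi(x_1)+\mathcal O(\varepsilon)$, so $\hat x\in\Omega$. In particular, $\|x\|<D_\Omega+1$, and

$$\nabla g_\varepsilon(x)=\varepsilon^4\nabla\Phi_\lambda(x)+4\varepsilon\big(\varrho^2-\|x-\hat x\|^2\big)(x-\hat x).$$

The bound on this gradient gives $\|x-\hat x\|=\mathcal O(\varepsilon^3)$. Since $x-\hat x$ is normal to $\mathcal M$ at $\hat x$, it also gives

$$\|\mathrm{proj}_{\mathrm T_{\hat x}\mathcal M}\nabla\Phi_\lambda(x)\|\le\varepsilon/2.$$

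Finally, $\|\nabla\Phi_\lambda(\hat x)-\nabla\Phi_\lambda(x)\|=\mathcal O(\varepsilon^2)$, which is at most $\varepsilon/2$ for small $\varepsilon$. ∎

We can now prove the main result.

**Theorem 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold. For all sufficiently small $\varepsilon$, Algorithm 4 returns an $\varepsilon$-RGS point $(\hat x,\hat y)$ of problem (1) such that $\hat x$ is an $\varepsilon$-ROS point. The number of oracle calls is*

$$\varepsilon^{-o(1)}.$$

*If the structure in Assumption 4.2 is that of the globally subanalytic sets, the number of oracle calls is*

$$\mathcal O\big(\log^3(1/\varepsilon)\big).$$

*Both bounds hold uniformly over every bounded definable family of instances in the respective structure.*

*Proof.* Apply Theorem 3.1 with $\delta=\varepsilon^5/2$ to the family in Proposition 4.1, taking its bound $D\ge\|x_1\|$. This gives the stated numbers of calls. By Proposition 4.1 and (5), we have $\|\mathrm{grad}_xF(\hat x,\hat y)\|\le\varepsilon$.

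Put $p=\mathcal A(\hat x)-\lambda\hat y$. Optimality of $\hat y$ gives $p\in\partial h(\hat y)$, or equivalently $\hat y\in\partial h^*(p)$. Also, $\|p-\mathcal A(\hat x)\|\le\lambda R=\varepsilon$. Thus $\hat x$ is an $\varepsilon$-ROS point.

For every $\gamma>0$, we have $\hat y=\mathrm{prox}_{\gamma h}(\hat y+\gamma p)$. Nonexpansiveness yields

$$\gamma^{-1}\|\hat y-\mathrm{prox}_{\gamma h}(\hat y+\gamma\mathcal A(\hat x))\|\le\|p-\mathcal A(\hat x)\|\le\varepsilon,$$

so $(\hat x,\hat y)$ is an $\varepsilon$-RGS point. ∎

The guarantee of [1] can be retained for nondefinable data. Alternate the oracle calls of Algorithm 4 with those of RADA-PGD, and stop at the first point whose residuals are verified to be at most $\varepsilon$. The combined method satisfies Theorem 4.1 and makes $\mathcal O(\varepsilon^{-3})$ calls under the hypotheses for RADA-PGD in [1].

## 5. Comparison with Other Algorithms

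### 5.1. Comparison with RADA-PGD

We first show that Theorem 4.1 cannot be obtained by a sharper analysis of RADA-PGD. At iteration $k$, that algorithm takes at most $\overline T$ projected gradient steps, and its proximal parameters satisfy $\beta_k\le\beta_1/k^\rho$ with $\rho>1$. As in [1], these constants are independent of $\varepsilon$.

**Proposition 5.1.** *For every odd integer $q\ge3$, there is a semialgebraic instance on which RADA-PGD needs $\Omega(\varepsilon^{-2+1/q})$ iterations to reach an $\varepsilon$-ROS point.*

*Proof.* Take $\mathcal M=\mathbb R$, $\mathcal A(x)=x+2$, $h$ the indicator of $[-1,1]$, and

$$f'(x)=\max\{-1,\min\{1,x^q\}\}-1.$$

Start from $x_1=y_1=1$. The regularization parameter of [1] is $\varepsilon/2$, and the stepsize is $\zeta_k=(q+1/(\varepsilon/2+\beta_k))^{-1}$.

For $\varepsilon<1$, induction shows that the dual variable stays equal to $1$ and that each primal step is $x\mapsto x-\zeta_kx^q\in[(1-1/q)x,x]$. By the mean value theorem, this step increases $x^{1-q}$ by at most $4q\zeta_k$. Hence $x^{1-q}=\mathcal O(1+k\varepsilon)$ after $k$ iterations. A point of $(0,1]$ is $\varepsilon$-ROS only if $x^q\le\varepsilon$, that is, $x^{1-q}\ge\varepsilon^{-1+1/q}$. ∎

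### 5.2. Comparison with Arbitrary Deterministic Algorithms

We now show that the first bound of Theorem 4.1 is optimal in its uniform form. We use the following case of the theorem of Rolin, Speissegger, and Wilkie [20] on quasianalytic Denjoy–Carleman classes. Suppose that

$$1\le\mu_1\le\mu_2\le\cdots,\qquad\sum_{k\ge1}\frac1{k\mu_k}=\infty,\qquad|\varphi^{(k)}|\le k!\,\mu_1\cdots\mu_k\quad(k\ge0)\tag{7}$$

for a $C^\infty$ function $\varphi$ on a neighborhood of a compact interval. Then the restriction of $\varphi$ to that interval is definable in an o-minimal structure.

Our instances have $\mathcal M=\mathbb R^2$, $\mathcal A=0$, $h$ the indicator of $\{0\}$, and $x_1=0$. Both stationarity conditions then reduce to $\|\nabla f(x)\|\le\varepsilon$. In this subsection, write $x=(t,z)$ and $o=(3,0)$, and put

$$P(x)=t+(\|x-o\|-3)_+^2,\qquad B(s)=(1-s^2)_+^2.$$

Fix a semialgebraic $C^2$ function $b\ge0$ that vanishes outside $(-2,5)$, is nondecreasing on $(-\infty,3]$, and satisfies $b\ge1$ and $b'\ge2$ on $[-1,3]$.

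Let $\varphi\in C^\infty([0,6])$ satisfy $\varphi(1)=\varphi'(1)=0$ and $|\varphi|,|\varphi'|,|\varphi''|\le1$. Let $\tilde\varphi$ equal $\varphi$ on $[1,5]$ and $0$ elsewhere. For $0<w\le1$, define

$$V(x)=P(x)-b(t)\,B\Big(\frac{z-\tilde\varphi(t)}w\Big),\qquad f_{w,\varphi}(x)=w^2V(x)+(\|x-o\|-6)_+^2.$$

Thus $f_{w,\varphi}$ has a valley of half-width $w$ along the graph of $\tilde\varphi$. Its gradient is Lipschitz uniformly in $w$ and $\varphi$. Its values and gradients on each ball, and its level sets $\Omega$ with $\Upsilon=1$, are also uniformly bounded.

**Lemma 5.1.** *For all sufficiently small $w$, uniformly in $\varphi$, the inequality $\|\nabla f_{w,\varphi}(x)\|<w^4$ implies $3\le t\le5$ and $|z-\varphi(t)|\le w$.*

*Proof.* If $\|x-o\|\ge6$, the derivative of $f_{w,\varphi}$ in the direction away from $o$ is at least $5w^2$. We may therefore assume $\|x-o\|<6$, so that $\|\nabla V(x)\|<w^2$.

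The convex function $P$ has a nondegenerate minimizer at $x^\circ=(-1/2,0)$. Hence

$$\|\nabla P(x)\|\ge c\min\{1,\|x-x^\circ\|\}.\tag{8}$$

Put $s=(z-\tilde\varphi(t))/w$. If $t\notin(-2,5)$ or $|s|\ge1$, then $\nabla V=\nabla P$ and $\|x-x^\circ\|\ge w$, which contradicts (8).

It remains to exclude the case $-2<t<3$ and $|s|<1$. In this region, $\partial_zP$ can be nonzero only for $t<1$, where $\tilde\varphi=0$. Therefore

$$|\partial_zV|=|\partial_zP|+b(t)|B'(s)|/w,\qquad\partial_tV+\tilde\varphi'\,\partial_zV=\partial_tP-b'(t)B(s).$$

If $t\le-1$, the last expression is at most $-1$. If $t>-1$ and $|s|\le1/2$, it is at most $1-9/8$. Both cases contradict $\|\nabla V\|<w^2$.

If $t>-1$ and $|s|>1/2$, the first identity gives $|B'(s)|\le w^3$, and hence $B(s)\le w^6$. Then $\|\nabla P\|=\mathcal O(w^2)$. Since $\|x-x^\circ\|\ge w/2$, this again contradicts (8). ∎

**Theorem 5.1.** *Let $\Lambda(\varepsilon)\ge1$ be any function that is $\varepsilon^{-o(1)}$. For every deterministic first-order algorithm, there are an o-minimal structure, a bounded definable family of instances, and a sequence $\varepsilon_i\to0$ with the following property. On some member of the family, the algorithm does not return an $\varepsilon_i$-stationary point within $\Lambda(\varepsilon_i)$ oracle calls.*

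*Proof.* Call a query $(t,z)$ a *hit* if $1\le t\le5$ and $|z-\varphi(t)|\le w$. The answer at a hit depends on $\varphi$ only through $\varphi(t)$ and $\varphi'(t)$. The answer at any other query does not depend on $\varphi$.

We construct polynomials $\varphi_i$ in stages. Put $a_i=3-1/(i+1)$, and start with $\varphi_0=0$, $K_0=2$, and $\kappa_1=1/2$.

*The adversary at stage $i$.* Take a small $w$, set $\varepsilon=w^5$, and let $N=\lfloor\Lambda(\varepsilon)\rfloor+1$. Count the algorithm's output as a query, and consider its first $N$ queries. Divide $[a_{i-1},a_i]$ into $N$ equal blocks, and start from $\varphi=\varphi_{i-1}$.

When query $q$ arrives, choose a subinterval of block $q$, of relative length $1/(N+1)$, whose interior contains no $t$-coordinate of the first $q$ queries. Let $S_q$ be a fixed $C^\infty$ step function, rescaled to equal $0$ to the left of this subinterval and $1$ to its right. Add $c_qS_q$ to $\varphi$, choosing $c_q\in[0,3Nw]$ so that none of these queries to the right of the subinterval is a hit. This is possible because each query excludes an interval of values of $c_q$ of length at most $2w$. Then answer query $q$.

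Earlier answers of this stage remain valid. Queries to the left are unaffected, and queries to the right were not hits before the change either. At the end, every hit has $t<a_i<3$. By Lemma 5.1, none of these queries is $\varepsilon$-stationary.

The total perturbation has $C^{K_{i-1}}$ norm $\mathcal O(N^{2K_{i-1}+2}w)$, with a constant depending on $i$. Since $N=w^{-o(1)}$, we can fix $w=w_i\le1/i$ so that this norm is below $\kappa_i/2$ and Lemma 5.1 applies. Put $\varepsilon_i=w_i^5$.

*Replacing the perturbation by a polynomial.* Use Weierstrass approximation followed by a small Hermite correction. This gives a polynomial within $\kappa_i/2$ of the perturbation in $C^{K_{i-1}}([0,6])$, with the same value and derivative at $t=1$ and at every coordinate $t\in[1,5]$ queried in stages $1,\dots,i$. Add this polynomial to $\varphi_{i-1}$ to obtain $\varphi_i$. The added polynomial and its derivative vanish at the hits of all earlier stages, since those have $t<a_{i-1}$.

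Choose $0<\kappa_{i+1}\le\kappa_i/2$ so small that a uniform change of $2\kappa_{i+1}$ in $\varphi_i$ creates no new hit among the queries of stage $i$. With $M_0=1$, put

$$M_i=\max\Big\{M_{i-1},\ 1+\max_{k\ge0}\|\varphi_i^{(k)}\|_\infty\Big\}.$$

This is finite because $\varphi_i$ is a polynomial. Finally, choose $K_i$ so that $\sum_{K_{i-1}<k\le K_i}1/k\ge M_i$.

*The limit.* The polynomials $\varphi_i$ converge in every $C^k$ norm to a function $\varphi$ with $\varphi(1)=\varphi'(1)=0$ and $|\varphi|,|\varphi'|,|\varphi''|\le1$. By construction, $f_{w_i,\varphi}$ gives exactly the answers and hits of stage $i$. The algorithm therefore fails on it at accuracy $\varepsilon_i$.

For $K_{i-1}<k\le K_i$, we have $|\varphi^{(k)}|\le M_i$. Set $\mu_k=M_i$ for these $k$, and set $\mu_1=\mu_2=1$. Then (7) holds, so the restriction of $\varphi$ to $[1,5]$ is definable in an o-minimal structure. Hence $\{f_{w,\varphi}:0<w\le1\}$ is a bounded definable family. ∎

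## 6. Concluding Remarks

For definable data, we have reduced the $\mathcal O(\varepsilon^{-3})$ bound of [1] to $\varepsilon^{-o(1)}$ under both stationarity measures. For globally subanalytic data, the bound becomes $\mathcal O(\log^3(1/\varepsilon))$. As a guarantee over bounded definable families, the first bound is the best possible for deterministic algorithms.

Three questions remain open. Theorem 5.1 concerns families, so a faster rate might hold for each fixed definable instance. We do not know whether the power $3$ of the logarithm is necessary. Finally, our recursion raises the tolerance to a fixed power in each dimension, and avoiding this loss would be a first step toward a practical method.
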